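# 3-valued Non-Associative Lambek Grammars Generate All Context-Free Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Béchet and Foret showed that $k$-valued grammars of the non-associative Lambek calculus NL cannot be learned from strings. We determine what these grammars generate.

A set of bracketed strings is generated by a $k$-valued NL grammar exactly when it is regular and all its members are accepted by one $k$-valued lexicon over a free quasigroup. It follows that three types per word suffice for every context-free language without the empty word, with one primitive type and order at most 5. Two types do not suffice, even if finitely many errors are allowed. The $k$-valued hierarchy, known to be infinite without product, thus has exactly three levels.

We also characterize the product-free grammars. On strings of length at most $n$, their VC dimension grows quadratically in $n$, whatever the size of the types.

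## 1 Introduction

A categorial grammar is $k$-valued if it gives each word at most $k$ types, and rigid if $k=1$. For classical categorial grammars, Kanazawa (1998) proved that the $k$-valued classes form a strict hierarchy and that each is learnable from strings in the sense of Gold (1967).

The situation for NL is less well understood. Béchet and Foret (2003) constructed a limit point among rigid product-free grammars, and asked which restrictions on types or enrichments of examples would restore learnability. They later proved that the product-free classes form a strict hierarchy (2005) and are learnable from generalized functor-argument structures (2006). These results do not say which languages are $k$-valued. To our knowledge, even the strictness of the hierarchy for the full calculus has not been settled.

The closest results concern other systems. Safiullin (2007) proved that rigid grammars of the associative calculus, with a complex main type, generate all context-free languages without the empty word. This fails in NL, where $a^+$ is not rigid. Vishnikin and Okhotin (2025) showed that rigid classical grammars encode any context-free language, through a homomorphism that depends on the language.

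We show that in NL with product, the bound $k$ imposes no constraint beyond the one visible in the free quasigroup, and we deduce that the hierarchy stops exactly at $k=3$. Without product there is one further constraint: a phrase can pass on only the lexical entry of its head and the number of arguments that the head has consumed.

Section 2 fixes the notation and the models. Section 3 states the results, proves them and draws consequences for learning. Section 4 contains closing remarks.

## 2 Background

### 2.1 Categorial Grammars

**2.1.1 The calculus NL.** Types are built from an infinite set of primitive types with $/$, $\backslash$ and $\bullet$. In $B/A$ and $A\backslash B$, we call $B$ the *numerator* and $A$ the *denominator*. Antecedents are non-empty binary trees of types. The calculus (Lambek, 1961) has the axioms $A\vdash A$, the rules

$$\frac{\Delta\vdash A\quad \Gamma[B]\vdash C}{\Gamma[(B/A,\Delta)]\vdash C}\,/L\qquad \frac{(\Gamma,A)\vdash B}{\Gamma\vdash B/A}\,/R\qquad \frac{\Gamma[(A,B)]\vdash C}{\Gamma[A\bullet B]\vdash C}\,{\bullet}L\qquad \frac{\Gamma\vdash A\quad\Delta\vdash B}{(\Gamma,\Delta)\vdash A\bullet B}\,{\bullet}R$$

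and the mirror rules for $\backslash$. Cut is admissible. The connectives are antitone in denominators and monotone in their other arguments.

Primitive types have order 0, and

$$\operatorname{ord}(B/A)=\operatorname{ord}(A\backslash B)=\max(\operatorname{ord}B,\operatorname{ord}A+1),\qquad \operatorname{ord}(A\bullet B)=\max(\operatorname{ord}A,\operatorname{ord}B).$$

**2.1.2 Grammars and languages.** A grammar $G$ over a finite alphabet $\Sigma$ assigns finitely many types to each letter and has a *main type* $E$. We call it *standard* if $E$ is primitive, as in Béchet and Foret (2003).

*Trees*, or bracketed strings, are given by $t::=a\mid(t,t)$ with $a\in\Sigma$. A tree belongs to $\mathcal T(G)$ if its leaves can be replaced by assigned types so that the resulting antecedent derives $E$. The language $\mathcal L(G)$ consists of the yields of these trees. All our languages omit the empty word.

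**2.1.3 Regularity.** A set $T$ of trees is *regular* if a finite tree automaton accepts it. Equivalently, there is a map $\delta$ from trees to a finite set such that $\delta(t)$ and $\delta(u)$ determine $\delta((t,u))$, and $\delta(t)$ determines whether $t\in T$. The yields of a regular set form a context-free language. The next fact goes back to Kandulski (1988).

**Lemma 1.** *$\mathcal T(G)$ is regular.*

*Proof.* We use interpolation for NL (Jäger, 2004): if $\Gamma[\Delta]\vdash C$, then some subformula $D$ of a type in this sequent satisfies $\Delta\vdash D$ and $\Gamma[D]\vdash C$. Let $\delta(t)$ be the set of subformulas of the types of $G$, including $E$, that $t$ derives under some assignment. By interpolation and cut, such a subformula $C$ lies in $\delta((t,u))$ iff $(D,D')\vdash C$ for some $D\in\delta(t)$ and $D'\in\delta(u)$. ∎

### 2.2 Learning and Limit Points

A member of a class of languages is a *limit point* if it is the union of an infinite strictly increasing chain in the class. A class with a limit point is not learnable from positive examples.

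A class has *infinite elasticity* if there are examples $e_0,e_1,\dots$ and members $L_1,L_2,\dots$ with $e_0,\dots,e_{n-1}\in L_n$ and $e_n\notin L_n$ for all $n$. Otherwise it has *finite elasticity*. We use two known results.

- An indexed family of uniformly recursive languages with finite elasticity is learnable (Wright, 1989; Motoki et al., 1991).
- For a fixed alphabet and a fixed $n$, the languages of context-free grammars with at most $n$ rules, none erasing, have finite elasticity (Shinohara, 1994).

### 2.3 Two Models

**2.3.1 The free quasigroup.** Consider the rewriting rules

$$A\bullet(A\backslash B)\to B,\qquad A\backslash(A\bullet B)\to B,\qquad A/(B\backslash A)\to B$$

and their three mirror images. This system is terminating and confluent, and it presents the free quasigroup on the primitive types (Evans, 1951; Knuth and Bendix, 1970).

The *value* $[A]$ is the normal form of $A$. Types in normal form are called *reduced*, and we put $f\cdot g=[f\bullet g]$. Antecedents are evaluated by reading commas as products. By induction on derivations, $\Gamma\vdash C$ implies $[\Gamma]=[C]$.

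The *length* of a type is its number of occurrences of primitive types. If $f,g$ are reduced and $f\cdot g=h$, then exactly one of the following holds syntactically:

$$f=h/g,\qquad g=f\backslash h,\qquad h=f\bullet g. \tag{1}$$

**Lemma 2.** *(a) Every product of copies of a reduced type $x$ is reduced.*

*(b) In a non-empty finite set $I$ of reduced types, there are at most $|I|-1$ triples $(f,g,h)$ with $f\cdot g=h$.*

*Proof.* (a) A product redex has one factor that is a division and properly contains the other. The only factor that can be a division is $x$, and no factor is shorter than $x$.

(b) By (1), each triple has a strictly longest member, which determines the triple. A shortest element of $I$ cannot be such a member. ∎

The next lemma is due to Foret (2003). Formula (2), like the product used in Lemma 6, is a version of a construction of Lambek (1958); see also Moortgat and Pentus (2007).

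**Lemma 3.** *If $A_1,\dots,A_n$ have the same value, then some type $C$ satisfies $A_i\vdash C$ for all $i$.*

*Proof.* If $D\vdash A$ and $D\vdash B$, then both $A$ and $B$ derive

$$J_D(A,B)=\bigl(A\bullet(D\backslash(D\bullet D))\bigr)\,/\,\bigl(B\backslash(D\bullet D)\bigr). \tag{2}$$

For $A$, use $B\backslash(D\bullet D)\vdash D\backslash(D\bullet D)$. For $B$, use $D\bullet D\vdash A\bullet(D\backslash(D\bullet D))$.

Hence having a common upper bound is a transitive relation, and it is the equivalence generated by $\vdash$. By monotonicity and antitonicity it is a congruence. Each rewriting rule is derivable in one direction, so types of equal value are equivalent. Induction on $n$ finishes the proof. ∎

**2.3.2 Partial groupoids.** Let $W$ be a set with a partial binary operation $\circ$. Interpret the primitive types as subsets of $W$, and put

$$\|A\bullet B\|=\{w\circ w' : w\in\|A\|,\ w'\in\|B\|,\ w\circ w'\text{ defined}\},$$
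$$\|B/A\|=\{w : w\circ w'\in\|B\|\text{ whenever }w'\in\|A\|\text{ and }w\circ w'\text{ is defined}\}.$$

The clause for $\backslash$ is symmetric. These operations are residuated, so $\Gamma\vdash C$ implies $\|\Gamma\|\subseteq\|C\|$.

## 3 Construction of $k$-valued Grammars

### 3.1 Method overview

Béchet and Foret (2003) exploit the types $p$ and $q/(p\backslash q)$, which have the same value but are not interchangeable. We show that the types of a single value can hold any finite amount of information. With product, there are two steps.

- **Filtering.** Each value contains types that behave like the states of a given tree automaton. With them we cut out any regular set of trees, using many types but no new values.
- **Merging.** The types of a letter that share a value can be replaced by one type, without changing the generated trees. An additive conjunction would do this directly (Kanazawa, 1992). Here it is done by a product that only its own two factors can take apart.

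Without product, we use nested type raisings to specify exactly which phrases may fill each argument position.

### 3.2 Definitions and Main Results

**Definition 1.** A *$k$-valued quasigroup lexicon* $v$ consists of a set $v(a)$ of at most $k$ reduced types for each letter $a$, and a reduced *main value* $s$. An *evaluation* of a tree labels its nodes so that:

- a leaf $a$ has a label in $v(a)$;
- a node whose children have labels $f,g$ has label $f\cdot g$;
- the root has label $s$.

Let $\mathcal T(v)$ be the set of trees that have an evaluation, and $\mathcal L(v)$ the set of their yields.

**Theorem 1 (grammars with product).** *A set $T$ of trees is generated by a $k$-valued grammar iff $T$ is regular and $T\subseteq\mathcal T(v)$ for some $k$-valued quasigroup lexicon $v$. The grammar can be built on the primitive types of $v$, and can be taken standard if the main value of $v$ is primitive.*

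**Theorem 2 (exactly three levels).** *Let $L\subseteq\Sigma^+$ be context-free.*

1. *$L$ is generated by a standard 3-valued grammar with one primitive type and with types of order at most 5.*
2. *If $\#$ is a new letter, then $\{a_1\#a_2\#\cdots\#a_n : a_1\cdots a_n\in L\}$ is generated by a standard rigid grammar with the same bounds.*
3. *No 2-valued grammar, standard or not, generates a language that differs in only finitely many words from*
$$L_0=a^+\cup b^+\cup\{a^nb^n:n\ge1\}^+.$$
4. *The language $a^+$ has a standard 2-valued grammar and no rigid grammar.*

Thus, over at least two letters, the classes $\mathcal C_k$ of $k$-valued languages satisfy

$$\mathcal C_1\subsetneq\mathcal C_2\subsetneq\mathcal C_3=\mathcal C_4=\cdots=\{L\subseteq\Sigma^+ : L\text{ is context-free}\}.$$

**Definition 2.** A *$k$-valued table* has a finite set of *states*, partitioned into non-empty sequences called *entries*. Each entry belongs to a letter, and each letter has at most $k$ entries. A state $\sigma$ that is not last in its entry has a successor $\sigma^+$, a side (left or right), and a set $\mathrm{Adm}(\sigma)$ of states. There is also a set $\mathrm{Fin}$ of states.

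A leaf $a$ has the first state of each entry of $a$. If $t$ has a right state $\sigma$ and $u$ has a state in $\mathrm{Adm}(\sigma)$, then $(t,u)$ has state $\sigma^+$. For a left state, $(u,t)$ does. A tree is accepted if it has a state in $\mathrm{Fin}$.

The table is *balanced* if there are product-free reduced types $s$ and $f_\sigma$ such that:

- $f_\sigma=s$ for $\sigma\in\mathrm{Fin}$;
- for $\rho\in\mathrm{Adm}(\sigma)$, we have $f_\sigma\cdot f_\rho=f_{\sigma^+}$ if $\sigma$ is right, and $f_\rho\cdot f_\sigma=f_{\sigma^+}$ if $\sigma$ is left.

It is moreover *standard* if $s$ can be taken primitive, $\mathrm{Fin}$ contains only last states, and each $\mathrm{Adm}(\sigma)$ contains all of $\mathrm{Fin}$ or none of it.

**Theorem 3 (grammars without product).** *A set of trees is generated by a product-free $k$-valued grammar iff it is the set accepted by a balanced $k$-valued table. The same holds for standard grammars and standard balanced tables.*

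**Example.** Give $a$ one state, of value $p/p$. Give $b$ states $b_0,\dots,b_n$ of value $p$, each but the last admitting the state of $a$ on its left. Give $c$ two states, of values $p\backslash S$ and $S$. The first admits the states $b_i$ with $i\in K$ on its left, and the second is final. Theorem 3 shows that $\{a^ibc:i\in K\}$ is rigid and product-free for every finite $K$. The sets $K=\{0,\dots,n\}$ give the chain of Béchet and Foret (2003).

### 3.3 Details of proof for Theorem 1

If $G$ is $k$-valued, the values of its types form a $k$-valued lexicon $v$ with $\mathcal T(G)\subseteq\mathcal T(v)$. With Lemma 1, this proves necessity.

For sufficiency, fix $v$ and a regular set $T\subseteq\mathcal T(v)$. Let $F$ be the set of subformulas of $s$ and of the members of the sets $v(a)$, and put $\ell=2|F|$. At a node labelled $h$ with children labelled $f,g$, the *head* is the right child if $g=f\backslash h$, and the left child otherwise.

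**Lemma 4.** *All labels of an evaluation lie in $F$. A downward path that always moves to the head has at most $\ell$ edges.*

*Proof.* By (1) and induction from the leaves, each label lies in $F$ or is a product. Now descend from the root, whose label is in $F$. If $h=f\bullet g\in F$, then $f,g\in F$. In the other cases of (1), one child's label is a division. That label lies in $F$ and contains the other child's label.

Read a head path upwards. In the first two cases of (1), the label is a division and becomes shorter. In the third, it becomes longer and is then a product, so only the third case can follow. The lengths therefore strictly decrease and then strictly increase. ∎

Choose a primitive type $S$ occurring in $s$. Put $P_0=S$ and $P_{n+1}=P_n\bullet P_n$.

**Lemma 5 (filtering).** *There is a grammar $G_0$ on the primitive types of $v$ such that $\mathcal T(G_0)=T$ and every type of a letter $a$ has its value in $v(a)$. It is standard if $s$ is primitive.*

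*Proof.* Let $\mathcal U$ be the set of all subtrees of members of $\mathcal T(v)$, and let $\delta$ recognize $T$. Partition $\mathcal U$ into *classes* according to $\delta$. Number the classes $T_{\ell+1},\dots,T_{m-1}$, and put $T_m=T$ and $K=\{\ell+1,\dots,m\}$. For $f\in F$ and $i\in K$, define

$$O=P_{\ell+1}\bullet S,\qquad D_f=(f/O)\bullet O,\qquad N(f,i)=(D_f\bullet P_i)/P_i .$$

Then $[N(f,i)]=f$. The main type $E$ is $S$ if $s=S$, and $N(s,m)$ otherwise.

*The lexicon.* For each evaluation of a tree in $T$, give every node $\nu$ a type $A_\nu$, starting from the root.

- The root receives $E$.
- A non-head child with label $f$, whose subtree is in the class $T_i$, receives $N(f,i)$.
- A head with parent $\mu$ and sibling $\nu'$ receives $A_\mu/A_{\nu'}$ if it is on the left, and $A_{\nu'}\backslash A_\mu$ if it is on the right.

By induction, $[A_\nu]$ is the label of $\nu$. Let $G_0$ assign to $a$ all types received by leaves $a$. Each such type is $E$ or some $N(f,i)$, divided by at most $\ell$ types of the form $N(f,i)$. Hence $G_0$ is finite. Every tree of $T$ derives $E$ by applications alone.

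*The converse inclusion.* On the disjoint union $W=\mathcal U\sqcup\mathbb N\sqcup\{*\}$, define:

- $t\circ u=(t,u)$ if $(t,u)\in\mathcal U$;
- $n\circ n=n+1$ for $n\in\mathbb N$;
- $w\circ i=*$ if $i\in K$, $w\ne i$ and $w\notin T_i$.

All other products are undefined. Interpret every primitive type as $T\cup\{0\}$.

By Lemma 4, every tree in $\mathcal U$ has a leaf at depth at most $\ell$. Induction on $n$ shows that $\|P_n\|$ consists of $n$ and some trees whose leaves all have depth at least $n$. Indeed, a tree can be multiplied by $n$ only when $n>\ell$, and then there are no such trees. So $\|P_n\|=\{n\}$ for $n>\ell$. It follows that $\|O\|=\|D_f\|=\emptyset$, and

$$\|N(f,i)\|=\{w:w\circ i\text{ is undefined}\}=T_i .$$

In particular, the trees in $\|E\|$ are exactly those of $T$.

We claim that the whole class of the subtree at $\nu$ is contained in $\|A_\nu\|$. This is clear for the root and for non-heads. Let $\nu$ be a left head, and assume the claim for its parent $\mu$. Take $t$ in the class at $\nu$, and $u\in\|A_{\nu'}\|$, which is exactly the class at $\nu'$. If $t\circ u$ is defined, it is in the class at $\mu$, hence in $\|A_\mu\|$. Thus $t\in\|A_\nu\|$. Right heads are symmetric.

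Consequently $a\in\|A\|$ for every type $A$ of $a$. Suppose that $\Gamma\vdash E$ witnesses $t\in\mathcal T(G_0)$. Taking values gives $t\in\mathcal T(v)$, so all the products forming $t$ are defined. Then $t\in\|\Gamma\|\subseteq\|E\|$, and $t\in T$. ∎

**Lemma 6 (merging).** *Every grammar $G_0$ generates the same trees as a grammar $G$ that gives each letter one type for each value of its $G_0$-types. The main type is unchanged and no new primitive type is needed.*

*Proof.* Let $\Phi$ be the set of subformulas of the types of $G_0$, including the main type. Choose a reduced type $Z$ that is not the value of any member of $\Phi$. A long product of copies of a primitive type of $G_0$ will do.

Let $A_1,\dots,A_n$ be the types of one letter with one value. Take an upper bound $C$ from Lemma 3. Derivability is closed under substitution, so $C$ needs no new primitive type. Put $M_1=A_1$ and, for $2\le i\le n$,

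$$X_i=M_{i-1}\,/\,((C/Z)\backslash C),\qquad Y_i=(C/Z)\backslash A_i,\qquad M_i=X_i\bullet Y_i .$$

Form $G$ by replacing each such family $A_1,\dots,A_n$ with its $M_n$.

Since $A_i\vdash C$, we have $Y_i\vdash(C/Z)\backslash C$, so $M_i\vdash M_{i-1}$. In particular every $M_i$ derives $C$. Since $Z\vdash(C/Z)\backslash C$, we also have $X_i\vdash C/Z$, so $M_i\vdash A_i$. Thus $M_n$ derives every $A_i$, and $\mathcal T(G_0)\subseteq\mathcal T(G)$.

For the converse, consider antecedents whose leaves are partitioned into *blocks*. An *ordinary* block is one type in $\Phi$. A *special* block is a type $M_i$ or a subtree $(X_i,Y_i)$, with $i\ge2$, from any of the families. We prove:

> If such an antecedent derives $D\in\Phi$, then each special block can be replaced by one of the corresponding $A_1,\dots,A_i$ so that the sequent remains derivable.

Use induction on a cut-free derivation, noting that $[Y_i]=Z$.

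- An axiom has no special block, since $Y_i\notin\Phi$ and hence $M_i\notin\Phi$.
- The rule ${\bullet}R$ cannot split a block $(X_i,Y_i)$, since $Y_i$ derives no member of $\Phi$.
- Consider any other instance of a right rule, or a left rule on an ordinary block. Every special block lies intact in one premise, and the types newly exposed are in $\Phi$. Apply the induction hypothesis to the premises and reapply the rule.
- If ${\bullet}L$ acts on a block $M_i$, its premise has the block $(X_i,Y_i)$ in the same position. The induction hypothesis gives the result.
- If a left rule acts on $X_i$ or $Y_i$ in a block $(X_i,Y_i)$, its argument is the other member of the block. The premise with succedent $D$ has $M_{i-1}$ or $A_i$ in place of the block. The induction hypothesis for this premise gives the result.

Taking $D$ to be the main type yields $\mathcal T(G)\subseteq\mathcal T(G_0)$. ∎

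Lemma 6, applied to the grammar of Lemma 5, completes the proof of Theorem 1.

### 3.4 Details of proof for Theorem 2

**Parts 1 and 2.** Take a grammar for $L$ with rules $X\to a$, $X\to aY$ and $X\to aYZ$ (Greibach, 1965). Bracket their right sides as $a$, $(a,Y)$ and $((a,Y),Z)$. The resulting set of trees is regular. It is contained in $\mathcal T(v)$ for the main value $S$ and

$$v(a)=\{S,\ S/S,\ (S/S)/S\}.$$

For part 2, take rules $X\to a$ and $X\to YZ$, and bracket the latter as $((Y,\#),Z)$. Use $v(a)=\{S\}$ and $v(\#)=\{S\backslash(S/S)\}$. In both cases Theorem 1 gives a standard grammar on the single primitive type $S$.

It remains to bound the order. Every non-head has label $S$, so the types in Lemma 5 have the forms

$$B,\qquad B/N,\qquad (B/N)/N',\qquad N'\backslash(B/N),$$

where $N,N'$ are among the types $N(S,i)$, and $B$ is $S$ or one of these. The type $D=D_S$ derives $S$ and every $N(S,i)$. Both $D$ and $N(S,i)$ have order 1.

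Start with $C=S$ and, for each $i$ in turn, replace $C$ by $J_D(C,N(S,i))$. By (2), this produces a common upper bound of order 3. In Lemma 6 we can therefore use the bounds $C$, $C/D$, $(C/D)/D$ and $D\backslash(C/D)$, all of order 3. As $Z$ has order 0, each $M_i$ has order at most 5.

**Part 4.** The grammar $a\mapsto S,\ a\mapsto S/S$ generates $a^+$. Suppose that $a$ has a single value $x$. By Lemma 2(a), a tree with yield $a^n$ has a value $n$ times as long as $x$. So at most one word of $a^+$ is generated.

**Part 3.** For a lexicon $v$, let $H(v)$ be the following context-free grammar. Its nonterminals are the labels that occur in evaluations, and its start symbol is $s$. Its rules are the *binary* rules $h\to fg$ and the *lexical* rules $f\to a$ that occur in evaluations. Its derivation trees are exactly the evaluations.

**Lemma 7.** *Let $v$ be a 2-valued lexicon over $\{a,b\}$ such that $\mathcal L(v)$ contains all but finitely many words of $a^+\cup b^+$. There is a constant $c$ such that each tree of $\mathcal T(v)$ arises from a tree with at most $c$ nodes by inserting, above each node, a possibly empty chain of nodes that each attach one new leaf.*

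*Proof.* Write $H=H(v)$. Let $H_a$ consist of the rules that occur in evaluations with yields in $a^+$. Call its set of nonterminals $F_a$ and its set of binary rules $\mathcal R_a$. Define $H_b$ likewise.

*Step 1: $H_a$ has a single loop.* By Lemma 2(b), $|\mathcal R_a|\le|F_a|-1$, and there are at most two lexical rules. Every nonterminal has a rule. Some nonterminal has two, because the language is infinite. Hence $|\mathcal R_a|=|F_a|-1$, both values of $a$ have their lexical rules in $H_a$, and exactly one nonterminal $f_a$ has two rules.

Expand the other nonterminals in these two rules. The rule used at a lowest occurrence of $f_a$ gives a word $\beta\in a^+$. The other gives a word $\alpha$ over $\{a,f_a\}$. Since the language is infinite, $\alpha$ contains $f_a$, and so $|\alpha|\ge2$. All generated lengths are congruent modulo

$$d=|\alpha[f_a:=\beta]|-|\beta|\ \ge\ |\alpha|-1 .$$

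Almost all lengths occur, so $d=1$ and $|\alpha|=2$.

By (1), $f_a\cdot f_a\ne f_a$. The rule giving $\alpha$ is therefore $f_a\to f_ax_a$ or $f_a\to x_af_a$, where the only rule of $x_a$ in $H_a$ is lexical. Call this rule the *loop*. By (1), $x_a$ is $f_a\backslash f_a$ or $f_a/f_a$, so it is longer than $f_a$.

Let $H_a^-$ be $H_a$ without its loop. It has one rule per nonterminal and no cycle, and its unique derivation tree from $s$ contains $f_a$. The same statements hold for $b$.

*Step 2: $H=H_a\cup H_b$.* Put $I=F_a\cap F_b$, which contains $s$. Lemma 2(b) gives

$$|\mathcal R_a\cap\mathcal R_b|\le|I|-1,\qquad |\mathcal R_a\cup\mathcal R_b|\le|F_a\cup F_b|-1 .$$

By Step 1, the sum of the left sides equals the sum of the right sides. So both are equalities.

All lexical rules of $H$ are in $H_a\cup H_b$. Suppose that $H$ has another binary rule. A topmost use of such a rule in an evaluation has its left side in $F_a\cup F_b$. In addition, every nonterminal outside $F_a\cup F_b$ has a binary rule. Then $H$ has at least as many binary rules as nonterminals, contrary to Lemma 2(b).

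*Step 3: $x_a$ and $x_b$ have no binary rule in $H$.* Let $I'$ be the set of elements of $I$ whose rules in $H_a^-$ and $H_b^-$ differ. Each element of $I\setminus I'$ contributes one common binary rule. A loop that is a common rule is the loop of both grammars. Since there are $|I|-1$ common rules, $|I'|=2$ if the loops coincide, and $|I'|=1$ otherwise.

If the loops coincide, then $x_a=x_b$ belongs to $I'$ and has only lexical rules.

Otherwise, suppose that $x_a\in F_b$. Then $I'=\{x_a\}$. Starting from $s$, the grammar $H_a^-$ uses common binary rules until it reaches $x_a$. So all leaves of its derivation tree have label $x_a$. This tree contains $f_a$, which by Lemma 2(a) is at least as long as $x_a$, contradicting Step 1. Hence $x_a\notin F_b$, and symmetrically $x_b\notin F_a$.

In both cases, at most one element of $I'$ has a binary rule.

*Step 4: $H_a^-\cup H_b^-$ has no cycle.* A simple cycle would use a rule belonging only to $H_a^-$ and a rule belonging only to $H_b^-$. Follow the cycle from a rule of either kind to the next rule of the other kind. The left side of that next rule lies in $I'$. This gives two distinct elements of $I'$ with binary rules, which is impossible.

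By Step 3, each use of a loop attaches one leaf. Removing these uses leaves a derivation tree of an acyclic grammar, and such trees have bounded size. ∎

Now suppose that a 2-valued grammar $G$ generates a finite variant of $L_0$. Restrict $G$ to the letters $a,b$ and apply Lemma 7 to its values. The yield of any generated tree splits into at most $3c$ factors. Each factor is an original leaf, or the letters attached on one side of one chain.

Let $\delta$ recognize $\mathcal T(G)$, and let $n$ exceed the number of its values. For large $m$, the word $(a^nb^n)^m$ is generated, and one of its factors contains $ba^nb^na$. Two of the $n$ chain nodes that attach this block $a^n$ have the same image under $\delta$. On the side in question, the part of the chain between them attaches only $a^j$, for some $j\ge1$.

Repeating this part gives infinitely many generated words containing a factor $ba^{n+ij}b^na$ with $i\ge1$. None of them is in $L_0$. This contradiction completes the proof of Theorem 2.

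### 3.5 Details of proof for Theorem 3

All types in this subsection are product-free. Define $\Gamma\Rightarrow B$ inductively. Always $A\Rightarrow A$. If $\Gamma\Rightarrow B/A$, $\Delta\Rightarrow A'$ and $A'\vdash A$, then $(\Gamma,\Delta)\Rightarrow B$; the clause for $\backslash$ is symmetric. The next lemma is the reduction to generalized applications used by Béchet and Foret (2006).

**Lemma 8.** *$\Gamma\vdash C$ iff $\Gamma\Rightarrow B$ for some $B$ with $B\vdash C$.*

*Proof.* Sufficiency follows by cut. For necessity, use induction on a cut-free derivation. The axiom is immediate. For $/L$, the minor premise gives $(B/A,\Delta)\Rightarrow B$, which we insert at the leaf $B$ of the other premise.

For $/R$, suppose that $(\Gamma,D)\Rightarrow B$ and $B\vdash C$. Either $\Gamma\Rightarrow B/A$ with $D\vdash A$, and then $B/A\vdash C/D$. Or $D=A\backslash B$ and $\Gamma\Rightarrow A'$ with $A'\vdash A$, and then $A'\vdash C/D$. The other rules are symmetric. ∎

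Applied to the antecedent $(B,D)$, the lemma shows that $B\vdash C/D$ holds in exactly two cases:

- *direct case:* $B=B'/B''$, with $B'\vdash C$ and $D\vdash B''$;
- *raised case:* $D=D'\backslash D''$, with $B\vdash D'$ and $D''\vdash C$.

The mirror statement also holds. For primitive $p$, we have $B\vdash p$ only if $B=p$.

The *target* of a type is the primitive type reached by following its numerators. Induction on $C$ gives:

$$\text{if }B\vdash C\text{, then the target of }B\text{ occurs in }C. \tag{3}$$

**From grammars to tables.** For each assignment $a\mapsto A$, create an entry whose states $\sigma$ carry the types $A_\sigma$ obtained from $A$ by following numerators, from $A$ itself down to its target. The side of $\sigma$ is given by the main connective of $A_\sigma$. Put $\rho\in\mathrm{Adm}(\sigma)$ if $A_\rho$ derives the denominator of $A_\sigma$, and $\rho\in\mathrm{Fin}$ if $A_\rho\vdash E$.

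By Lemma 8, the table accepts $\mathcal T(G)$. The values $[A_\sigma]$ and $[E]$ balance it, since rewriting creates no product. If $E$ is primitive, the final states are those that carry $E$, so the table is standard.

**From tables to grammars.** Take a new primitive type $q_e$ for each entry $e$. By backward induction along the entry, define a type context $R_\tau(X)$ and the type $U_\tau=R_\tau(f_\tau)$:

$$R_\tau(X)=\begin{cases} q_e/(X\backslash q_e)&\text{if $\tau$ is last in $e$,}\\ U_{\tau^+}/(X\backslash f_{\tau^+})&\text{if $\tau$ is right,}\\ (f_{\tau^+}/X)\backslash U_{\tau^+}&\text{if $\tau$ is left.}\end{cases}$$

For a set $\Theta$ of states, let $R_\Theta$ be the composite of the $R_\tau$ with $\tau\in\Theta$, in any fixed order. For a last state put $B_\sigma=U_\sigma$. For a right state put

$$\beta_\sigma=f_\sigma\backslash f_{\sigma^+},\qquad g_\sigma=R_{\mathrm{Adm}(\sigma)}(\beta_\sigma),\qquad B_\sigma=B_{\sigma^+}/g_\sigma ,$$

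and use the mirror definitions for a left state. The grammar assigns to $a$ the types $B_\sigma$ of the first states of its entries. Its main type is $E=R_{\mathrm{Fin}}(s)$.

**Lemma 9.**

*(a) $X\vdash R_\tau(X)$, and $[U_\tau]=[B_\tau]=f_\tau$.*

*(b) If $f_\tau\vdash X$, then $B_\tau\vdash R_\tau(X)$.*

*(c) If $B_\rho\vdash R_\tau(X)$, then $\rho=\tau$ or $B_\rho\vdash X$.*

*Proof.* Use backward induction on $\tau$. Left states are symmetric to right states.

(a) The derivation follows from type raising and, if $\tau$ is not last, from $f_{\tau^+}\vdash U_{\tau^+}$. So the contexts preserve values. For right $\tau$, this gives $[B_\tau]=[f_{\tau^+}/(f_\tau\backslash f_{\tau^+})]=f_\tau$.

(b) For last $\tau$, use monotonicity. For right $\tau$, induction gives $B_{\tau^+}\vdash U_{\tau^+}$, while $X\backslash f_{\tau^+}\vdash\beta_\tau\vdash g_\tau$.

(c) The raised case gives $B_\rho\vdash X$. In the direct case, the two numerators have the same value. So either $\rho$ and $\tau$ are both the last state of one entry, or neither is last and $B_{\rho^+}\vdash R_{\tau^+}(f_{\tau^+})$. The target of $B_{\rho^+}$ is new, so (3) excludes $B_{\rho^+}\vdash f_{\tau^+}$. By induction $\rho^+=\tau^+$, and hence $\rho=\tau$. ∎

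If $\rho\in\mathrm{Adm}(\sigma)$, then $f_\rho\vdash\beta_\sigma$, because the third case of (1) cannot occur for product-free values. Parts (a) and (b) then give $B_\rho\vdash g_\sigma$. Conversely, (3) shows that no $B_\rho$ derives $\beta_\sigma$, so by (c), $B_\rho\vdash g_\sigma$ forces $\rho\in\mathrm{Adm}(\sigma)$. The same reasoning applies to $E$. Thus

$$B_\rho\vdash g_\sigma\iff\rho\in\mathrm{Adm}(\sigma),\qquad B_\rho\vdash E\iff\rho\in\mathrm{Fin}. \tag{4}$$

For a last state $\sigma$, the denominator $f_\sigma\backslash q_e$ of $B_\sigma$ has a value different from every $f_\rho$, so no $B_\rho$ derives it. By (4) and induction on trees, the types to which a tree reduces by $\Rightarrow$ are exactly the types $B_\sigma$ of its states. By Lemma 8, the grammar generates exactly the accepted trees.

Appendix A modifies this construction to obtain a primitive main type from a standard table.

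### 3.6 Consequences for Learning

**Corollary 1.** *For every $k\ge1$, every infinite $k$-valued language is a limit point of the $k$-valued class. The same holds for sets of trees.*

*Proof.* By Theorem 1, every finite subset of $\mathcal T(G)$ is $k$-valued when $G$ is. ∎

Recall that the VC dimension of a class is the largest size of a set on which its members induce all subsets.

**Corollary 2.** *Fix $k\ge1$ and an alphabet with at least three letters. On strings of length at most $n$, the $k$-valued grammars have VC dimension $2^{\Theta(n)}$. The product-free ones have VC dimension $\Theta(n^2)$.*

*Proof.* By Theorem 2(2), rigid grammars generate all subsets of $\{a_1\#\cdots\#a_j:a_i\in\{a,b\}\}$. This gives the first statement.

On trees with at most $n$ leaves, only the first $n$ states of an entry matter. Truncate the table, and pad it with useless states, so that each letter has $k$ entries of length $n$. With $m=k|\Sigma|n$, there are at most $2^{m^2+2m}$ choices of admissible sets, sides and final states. By Theorem 3, the product-free dimension is at most $m^2+2m$.

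For the lower bound, let $K\subseteq\{1,\dots,r\}^2$. Give $a$ and $b$ the entries of the Example, with states $b_0,\dots,b_r$. Give $c$ states $c_0,\dots,c_r$, of which only $c_r$ is final. For $1\le j\le r$, make $c_{j-1}$ a right state with

$$\mathrm{Adm}(c_{j-1})=\{b_0\}\cup\{b_i:(i,j)\in K\}.$$

The values $f_{c_r}=S$ and $f_{c_{j-1}}=f_{c_j}/p$ make this a standard balanced table with one entry per letter. For $1\le i,j\le r$, the word $c\,b^{j-1}a^ib^{r-j+1}$ has length at most $2r+1$, and is generated iff $(i,j)\in K$. ∎

Polynomially many random labelled strings therefore suffice for PAC learning of the product-free class (Blumer et al., 1989). This statement concerns the number of examples, not running time.

**Corollary 3.** *For fixed $k$ and non-empty $\Sigma$, the sets $\mathcal T(v)$ and the languages $\mathcal L(v)$ of $k$-valued quasigroup lexicons have finite elasticity, and are thus learnable. Moreover, some set of trees is generated by a $(k+1)$-valued grammar but by no $k$-valued grammar.*

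*Proof.* We may disregard the empty set. By Lemma 2(b), the number of rules of $H(v)$ exceeds its number of nonterminals by at most $k|\Sigma|-1$. So the nonterminals with several rules have at most $2(k|\Sigma|-1)$ rules in total. Expanding the other nonterminals and adding a start rule leaves fewer than $2k|\Sigma|$ rules. The results of Section 2.2 now apply, with brackets as terminals in the case of trees.

By Lemma 4, no $\mathcal T(v)$ contains all trees. If every finite set of trees were $k$-valued, the sets $\mathcal T(v)$ would therefore have infinite elasticity. Take a minimal finite set $T$ that is not $k$-valued, and let $t\in T$.

Some $k$-valued lexicon $v$, which we may take with all $v(a)$ non-empty, accepts $T\setminus\{t\}$. Label all leaves of $t$ but one from $v$. By division in the quasigroup, some label for the last leaf gives the root the main value. Add this label to $v$. By Theorem 1, $T$ is $(k+1)$-valued. ∎

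## 4 Conclusion and Remarks

**Restrictions on types.** With product, simultaneous bounds of three types per word, one primitive type and order 5 exclude no context-free language. If the blank between words counts as a symbol, one type per word is enough. We do not claim that order 5 is optimal, and our types can be very long.

**The role of the product.** Both versions of NL are unlearnable in Gold's model, but they differ sharply in other respects. The product turns an infinite hierarchy into one with three levels, and a quadratic VC dimension into an exponential one.

**Structured examples.** For trees, the hierarchy stays strict. Every $k$-valued set of trees is the intersection of a set $\mathcal T(v)$, from a learnable class, with a regular set. With product, that regular set is arbitrary. Identification therefore remains impossible even for a learner that receives all the brackets and knows $v$, as soon as $\mathcal T(v)$ is infinite.

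## Appendix A. Proof of Theorem 3 for Standard Tables

Let the table be standard, with $s=S$. Take two further new primitive types $q,r$, and put

$$Q=r/(q\backslash r),\qquad S'=q/(S\backslash Q),\qquad S''=Q/(S\backslash Q).$$

We have $q\vdash Q$ and $Q\nvdash q$. Both $S$ and $S'$ derive $S''$, so all three have value $S$. For a product-free type $f$ without new primitive types, let $f'$ result from replacing $S$ by $S'$. Call these the *base types*.

**The modified grammar.** For $\rho\notin\mathrm{Fin}$, put $V_\rho=f'_\rho$ and $U_\rho=R_\rho(f'_\rho)$. For $\rho\in\mathrm{Fin}$ in entry $e$, put

$$V_\rho=q_e/(S'\backslash q_e),\qquad U_\rho=q_e/(S''\backslash q_e),\qquad B_\rho=S.$$

For a last state $\rho\notin\mathrm{Fin}$, keep $R_\rho(X)=q_e/(X\backslash q_e)$ and $B_\rho=U_\rho$.

Let $\sigma$ be a right state. If $\mathrm{Adm}(\sigma)$ contains no final state, put $D_\sigma=f'_\sigma$. Otherwise (1) gives $f_\sigma=f_{\sigma^+}/S$, and we put $D_\sigma=f'_{\sigma^+}/S''$. In both cases $D_\sigma\vdash f'_\sigma$. Define

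$$R_\sigma(X)=U_{\sigma^+}/(X\backslash V_{\sigma^+}),\qquad \beta_\sigma=D_\sigma\backslash V_{\sigma^+},$$
$$g_\sigma=R_{\mathrm{Adm}(\sigma)\setminus\mathrm{Fin}}(\beta_\sigma),\qquad B_\sigma=B_{\sigma^+}/g_\sigma .$$

Left states are symmetric. The main type is $S$. The second equivalence of (4) is immediate, so it remains to prove the first.

**Admissible states are accepted.** By backward induction, $f'_\rho\vdash V_\rho\vdash U_\rho$. For final $\rho$ we also have $B_\rho\vdash U_\rho$, and for right $\sigma$ we have $f'_\sigma\backslash V_{\sigma^+}\vdash\beta_\sigma$. The proofs of Lemma 9(a,b) therefore apply to every $\tau\notin\mathrm{Fin}$, with the hypothesis $f'_\tau\vdash X$ in (b). The types $B_\rho$, $U_\rho$ and $V_\rho$ all have value $f_\rho$.

Let $\rho\in\mathrm{Adm}(\sigma)$. If $\rho$ is not final, then $f'_\rho\vdash\beta_\sigma$, and $B_\rho\vdash g_\sigma$ as before. If $\rho$ is final, then $S\vdash S''\vdash\beta_\sigma\vdash g_\sigma$.

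**Other states are rejected.** We use the direct and raised cases throughout.

*(i) A type $B$ whose target is $S$ or some $q_e$ derives no base type $f'$.* Use induction on $f$. The case of a primitive $f\ne S$ is clear. For $f=S$, the direct case gives $B$ the target $q$, and the raised case requires $Q\vdash q$. For a division, both cases reduce to a smaller base type, except when the raised case decomposes a denominator $S'$. That would require $q$ to derive a base type, which their values exclude.

*(ii) No $B_\rho$ derives any $V_\pi$.* For non-final $\pi$, use (i). For final $\pi$ in entry $e$, the raised case is excluded by (i). The direct case is excluded because no $B_\rho$ has numerator $q_e$.

*(iii) If $B_\rho\vdash\beta_\sigma$, then $\rho\in\mathrm{Fin}\subseteq\mathrm{Adm}(\sigma)$.* The direct case is excluded by (ii), or by values if the numerator of $B_\rho$ is some $q_e$. In the raised case, $D_\sigma\neq S'$, since $q\nvdash V_{\sigma^+}$. So $B_\rho$ derives the denominator of $D_\sigma$, which is a base type or $S''$. By (i) it is $S''$, whence $\mathrm{Fin}\subseteq\mathrm{Adm}(\sigma)$. Finally, $B_\rho$ has no numerator of value $q$, so $B_\rho\vdash S''$ forces $B_\rho=S$.

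*(iv) Lemma 9(c) holds for $\tau\notin\mathrm{Fin}$.* The earlier proof applies, with (i) in place of (3), except in the direct case with $\tau^+\in\mathrm{Fin}$. Suppose that $\tau$ is a right state of entry $e$; the left case is symmetric. Then $\rho$ is also a right state, and $X\backslash V_{\tau^+}\vdash g_\rho$. The left side has target $q_e$. Removing the contexts of $g_\rho$ one at a time, we reach one of two situations.

- $X\backslash V_{\tau^+}\vdash\beta_\rho$. By (3), $q_e$ occurs in $\beta_\rho$. Hence $\rho^+=\tau^+$ and $\rho=\tau$.
- $V_{\tau^+}\vdash U_{\pi^+}$ for some left state $\pi$. By (3), $\pi$ belongs to $e$. Since $\pi\ne\tau$, the state $\pi^+$ is not last. The raised case for $V_{\tau^+}\vdash R_{\pi^+}(f'_{\pi^+})$ contradicts (i). The direct case requires $q_e\vdash U_{\pi^{++}}$, which their values exclude.

By (iv) and (iii), $B_\rho\vdash g_\sigma$ implies $\rho\in\mathrm{Adm}(\sigma)$. This proves (4), and the argument ends as in Section 3.5. ∎
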